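\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\tilde O}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A Deterministic Almost Linear Time Algorithm for the Smallest Enclosing Ball Problem with Many Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the smallest enclosing ball (SEB) of $m$ balls in $\R^n$ when $m$ is much larger than $n$. Liu, Diao, Ye and Liu proved that a Newton-CG algorithm with inexact derivatives converges for this problem, without a rate. We give a deterministic barrier algorithm with inexact derivatives that converges linearly on every instance, at a rate independent of the data. For every $\delta>0$ there is a constant $C_\delta$ such that relative accuracy $\epsilon$ is reached in $\tO\big((mn^{1+\delta}+n^{C_\delta})\log(1/\epsilon)\big)$ arithmetic operations. One explicit case is $\tO\big((m+n^5)n^{1.2}\log(1/\epsilon)\big)$. The leading term is optimal up to $n^\delta$ and logarithmic factors. The same bounds hold for linear programs in min-max form. To our knowledge, almost linear time at high accuracy previously required randomization, and the best deterministic leading term was $mn^{3/2+\delta}$ even for linear programs.
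\end{abstract}

\section{Introduction}\label{intro}
Given $m$ balls in $\R^n$ with centers $c_i$ and radii $r_i\ge0$, the smallest enclosing ball (SEB) problem asks for a ball of least radius that contains them all. Its center solves
\begin{equation}\label{seb}
\min_{x\in\R^n} f(x),\qquad f(x)=\max_{1\le i\le m}\{\|x-c_i\|+r_i\}.
\end{equation}
The minimizer $x^*$ is unique \cite{ZTS}, and we write $f^*=f(x^*)$. The problem occurs in facility location, clustering and kernel methods, often with very large $m$. Throughout, we count exact real operations (arithmetic, comparisons and square roots). The notation $\tO$ hides powers of $\log(2mn)$ but no dependence on the accuracy $\epsilon$.

Zhou, Toh and Sun \cite{ZTS} solved \eqref{seb} by log-exponential smoothing. Liu, Diao, Ye and Liu \cite{LDYL} accelerated this approach by dropping the terms of small weight from the gradient and the Hessian. Their main result \cite[Theorem 4.3]{LDYL} states that the resulting deterministic algorithm converges to $x^*$, provided that the truncation level obeys a bound involving extreme eigenvalues of the truncated Hessians. It gives no rate and no bound on the work. Liang and Yang \cite{LY} recently developed an inexact augmented Lagrangian method for \eqref{seb}, with an ergodic rate for its outer iteration.

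Core-set and first-order methods have bounds that are polynomial in $1/\epsilon$ \cite{KMY,Yil}. For points, randomized methods attain $mn+m\sqrt{n/\epsilon}$ \cite{ALY} and $mn+n/\epsilon+mn^{2/3}\epsilon^{-1/3}$ \cite{CJJS}, up to logarithms. The recent deterministic methods for the related matrix games \cite{KOS} also depend polynomially on $1/\epsilon$.

Among methods whose cost is proportional to $\log(1/\epsilon)$, there is a polynomial gap between deterministic and randomized algorithms. We quote their bounds without logarithmic factors. Cutting plane methods \cite{Vai} evaluate $f$ about $n$ times, so their leading term is $mn^2$. For linear programs with $m$ constraints and $n$ variables, the deterministic solver of \cite{vdB} costs as much as multiplying two $m\times m$ matrices. The method of Lee and Sidford \cite{LS} takes about $\sqrt n$ iterations. With exact linear algebra and fast rectangular matrix multiplication it is deterministic and has leading term $mn^{3/2+\delta}$, which is the best deterministic bound we know for $m\gg n$. Randomized methods reach $mn+n^{2.5}$ for linear programs \cite{BLSS,BLL}, and $mn+n^6\sqrt m$ for convex programs with constraint blocks of constant size \cite{LPTWY}. They avoid a pass over the data in each iteration by using random sketches to locate the constraints whose slacks have changed.

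Our aim is to close this gap in the leading term. We give a deterministic algorithm whose iterates satisfy
\[
f(x_k)-f^*\le4(3/4)^{k/2}f^*,\qquad \|x_k-x^*\|\le5(3/4)^{k/4}f^*,
\]
and whose iterations cost $\tO(mn^{1+\delta}+n^{C_\delta})$ operations each, for any fixed $\delta>0$ (Theorem \ref{main}). Its parameters depend only on $m$, $n$ and $\delta$, and no nondegeneracy is assumed. Thus, once $m$ exceeds a fixed power of $n$, one more correct digit costs as much as $\tO(n^\delta)$ evaluations of $f$. Reading the input already takes $\Omega(mn)$ operations.

As in \cite{LDYL}, the saving comes from inexact derivatives, but our algorithm is a different one. We freeze the terms that have changed little, and we need no sketch to find the others. Instead we construct $\tO(n)$ coordinates in which $\tO(n)$ simple steps reduce the error bound by a constant factor, and in which all $m$ slacks can be updated exactly in $O(m)$ operations per step.

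Several ingredients come from earlier work. Partial updating of a Hessian goes back to Karmarkar \cite{Kar}, and termwise majorizing models are used by Mairal \cite{Mai}. Coupling descent steps with multiplicative weights is a form of acceleration \cite{AO}; for coupling by line search see \cite{NGGD}. Greedy coordinate steps were coupled with randomized momentum steps in \cite{LFM,Loc}. Our deterministic momentum step uses the idea of error feedback \cite{SCJ}. The construction of the coordinates uses the Lewis weight iteration \cite{CP}, fast Carath\'eodory reduction \cite{LL,MJF}, the randomized Kaczmarz estimate \cite{SV} and pessimistic estimators \cite{Rag}. We prove these facts in the forms needed. The only substantial result quoted without proof is Lemma \ref{mm}.

Section \ref{review} reviews matrix multiplication and reformulates \eqref{seb}. Section \ref{algo} develops the algorithm, Section \ref{conv} proves its convergence and cost, and Section \ref{concl} discusses the limits of the result.

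\section{Review of Matrix Multiplication and a Reformulation}\label{review}
\begin{lemma}[\cite{LR,LU}]\label{mm}
For every $\delta>0$ there is an integer $\kappa\ge3$ such that matrix products of shapes $(d\times d^\kappa)(d^\kappa\times d)$ and $(d^\kappa\times d)(d\times d)$ can be computed deterministically in $O(d^{\kappa+1+\delta})$ operations. For $\delta=0.2$ one may take $\kappa=3$.
\end{lemma}

We fix such a pair $(\delta,\kappa)$; constants in operation counts may depend on it. By splitting into blocks, a product of either shape with long side $M$ and short sides $\tO(d)$ costs $\tO(T(M))$, where
\[
T(M)=(M+d^\kappa)d^{1+\delta}.
\]

Relabel and translate the balls so that $r_1=\max_ir_i$ and $c_1=0$. The case $f(0)=0$ is trivial, so we scale to $f(0)=1$. Then $\|c_i\|\le1$ and $\bar r_i:=r_1-r_i\in[0,1]$. Also $1/2\le f^*\le1$, because $f(0)\le f^*+\|x^*\|\le2f^*$. For $z=(x,\theta,\rho,t)\in\R^d$, where $d=n+3$, define
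\begin{gather*}
s_i(z)=\theta+2c_i^Tx+2\bar r_i\rho+\bar r_i^2-\|c_i\|^2,\quad i=1,\ldots,m,\\
s_{m+1}(z)=t-\theta-\|x\|^2,\qquad s_{m+2}(z)=t-\rho^2.
\end{gather*}
Consider the convex program
\begin{equation}\label{prog}
t^*=\min\{t(z)\mid s_i(z)\ge0,\ i=1,\ldots,m+2\},
\end{equation}
where $t(z)$ is the last coordinate of $z$. Only two of its constraints are nonlinear.

\begin{lemma}\label{reform}
\begin{enumerate}
\item[(i)] The minimum in \eqref{prog} is attained, $t^*=(f^*-r_1)^2$, and every feasible $z$ satisfies $f(x)-f^*\le\sqrt{t-t^*}$.
\item[(ii)] Every $x\in\R^n$ satisfies $\|x-x^*\|^2\le f(x)^2-(f^*)^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For feasible $z$ we have $\|x-c_i\|^2\le\|x\|^2+\theta+2\bar r_i\rho+\bar r_i^2\le(\sqrt t+\bar r_i)^2$, so $f(x)\le r_1+\sqrt t$. Conversely, take $x=x^*$, $\rho=f^*-r_1$, $t=\rho^2$ and $\theta=t-\|x^*\|^2$. This point is feasible, since $s_i=(f^*-r_i)^2-\|x^*-c_i\|^2\ge0$ for $i\le m$. Now (i) follows from $\sqrt t-\sqrt{t^*}\le\sqrt{t-t^*}$.

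Some index $i$ active at $x^*$ satisfies $(x-x^*)^T(x^*-c_i)\ge0$, as otherwise $x-x^*$ would be a descent direction. For this index,
\[
\|x-x^*\|^2\le\|x-c_i\|^2-\|x^*-c_i\|^2\le(f(x)-r_i)^2-(f^*-r_i)^2\le f(x)^2-(f^*)^2.\qedhere
\]
\end{proof}

Let $z^*$ solve \eqref{prog}, and let $K(\Delta)$ be the set of feasible points with $t(z)\le t^*+\Delta$. This set is bounded, because $s_1(z)=\theta$. Each $s_i$ is an affine function minus $\|Q_iz\|^2$, where $Q_i\in\R^{d\times d}$ and $Q_i=0$ for $i\le m$. For strictly feasible $y$, put
\begin{equation}\label{E}
E_i(z,y)=1+\frac{\nabla s_i(y)^T(z-y)}{s_i(y)}=\frac{s_i(z)+\|Q_i(z-y)\|^2}{s_i(y)}.
\end{equation}
This function is affine in $z$. For feasible $z$ it is nonnegative and convex in $y$. Indeed, $s_i$ is concave, and for $c\ge0$ the function $(c+\|h\|^2)/s$ is convex in $(h,s)$ and nonincreasing in $s>0$.

\section{Inexact Barrier Algorithm}\label{algo}
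Set
\[
\Gamma=4620,\qquad D=C_0\,d\,\lceil\log_2d\rceil\,\lceil\log_22m\rceil^2,\qquad\Lambda=4D,
\]
where $C_0\ge2\Gamma$ is an absolute integer constant fixed in the proof of Lemma \ref{outer}. A \emph{frame at level $\Delta>0$} is a strictly feasible point $y\in K(\Delta)$ together with an affine map $b$, having at most $D$ components and linear part $B$, such that
\begin{enumerate}
\item[(F1)] $b(z)\ge0$ and $\one^Tb(z)\le D$ for all $z\in K(\Delta)$;
\item[(F2)] $|\nabla s_i^Th|\le s_i(y)\|Bh\|$ for all $h\in\R^d$ and $i\le m$;
\item[(F3)] $E_i(z,y)\le\Gamma$ for all $z\in K(\Delta)$ and $i>m$.
\end{enumerate}
Each outer iteration will turn a frame at level $\Delta$ into one at level $3\Delta/4$. We start from
\begin{equation}\label{init}
\Delta=3,\qquad y=(0,2,0,3),\qquad b(z)=3(z+4\cdot\one).
\end{equation}
This is a frame. On $K(3)$ we have $\theta\ge0$ and $t\le4$, so $K(3)\subset[-4,4]^d$, which gives (F1). Condition (F2) follows from $s_i(y)\ge1$ and $\|\nabla s_i\|\le3$. Finally, $E_{m+1}=t-\theta$ and $E_{m+2}=t/3$.

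\subsection{A refresh criterion and error analysis}
Fix a frame at level $\Delta$, and write
\[
\sigma_i(z)=s_i(z)/s_i(y),\qquad\beta(z)=(t(z)-t^*)/\Delta.
\]
Form $A$ by stacking $B$, the two rows $\nabla s_i(y)^T/s_i(y)$ and the two blocks $\sqrt{d/s_i(y)}\,Q_i$, $i>m$. If $Ah=0$, then all $s_i$ are constant on the line $y+\R h$, so half of this line lies in the bounded set $K(\Delta)$. Hence $A$ has full column rank. With $A^\dagger=(A^TA)^{-1}A^T$, we use the coordinates
\[
z(\xi)=y+U\xi,\qquad U=[A^\dagger,\,-A^\dagger],\qquad\xi\in\R^p,
\]
where $p\le2(D+2+2d)\le\Lambda$. For $i\le m$ we have $\sigma_i(z(\xi))=1+\alpha_i^T\xi$ with $\alpha_i=U^T\nabla s_i/s_i(y)$. Put
\[
H_0=\sum_{i>m}U^T\left(\frac{\nabla s_i(y)\nabla s_i(y)^T}{s_i(y)^2}+\frac{Q_i^TQ_i}{s_i(y)}\right)U.
\]

\begin{lemma}\label{coord}
\begin{enumerate}
\item[(i)] Every point of $K(\Delta)$ equals $z(\xi)$ for some $\xi\ge0$ with $\one^T\xi=\Lambda$.
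\item[(ii)] We have $\|\alpha_i\|^2\le2$, $\|\alpha_i\|_\infty\le1$ and $\tr H_0\le6$.
\item[(iii)] For feasible $z$ we have $\sigma_i(z)\le E_i(z,y)\le(1+\beta(z))\Lambda$. For $i>m$, one may replace $\Lambda$ by $\Gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $z\in K(\Delta)$. By (F1), $\|B(z-y)\|_1\le2D$. By (F3), $\|Q_i(z-y)\|^2\le\Gamma s_i(y)$ and $|E_i(z,y)-1|\le\Gamma$ for $i>m$. Thus
\[
\|A(z-y)\|_1\le2D+2\Gamma+2d\sqrt\Gamma\le\Lambda.
\]
Let $\xi$ consist of the positive and negative parts of $A(z-y)$. Adding the same amount to a pair of opposite coordinates makes $\one^T\xi=\Lambda$, which proves (i).

The matrix $AA^\dagger$ is an orthogonal projection of rank $d$. Hence (F2) gives $\|(A^\dagger)^T\nabla s_i\|\le s_i(y)$, and the bounds on $\alpha_i$ follow. The rows of $AA^\dagger$ have norm at most $1$ and their squared norms sum to $d$. Therefore $\tr H_0\le2(1+1+d/d)=6$.

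On $K(\Delta)$ we have $E_i(\cdot,y)\le1+2D\le\Lambda$ for $i\le m$, and $E_i(\cdot,y)\le\Gamma\le\Lambda$ for $i>m$. For feasible $z$, apply these bounds at $z^*+(z-z^*)/(1+\beta(z))\in K(\Delta)$. Since $E_i(\cdot,y)$ is affine and $E_i(z^*,y)\ge0$, we obtain (iii).
\end{proof}

Let $\Omega=85+4\lceil\log_2\Lambda\rceil$, and let $q$ be the least positive integer with $2^q\ge mq\Omega$. Put
\[
\eta=\frac1{16(q+2)},\qquad L_0=64\big(4+q(q+1)\Omega\big),\qquad L=61\,\Omega\Gamma L_0.
\]
The numbers $\Omega,q,1/\eta,L$ are all $\tO(1)$. We use the following barrier and its quadratic model at an \emph{anchor} $a>0$:
\[
\psi(\sigma)=-\ln\sigma+\frac{(4\sigma)^{-q}}q,\qquad
\psi_a(\sigma)=\psi(a)+\psi'(a)(\sigma-a)+\psi''(a)(\sigma-a)^2.
\]
The quadratic coefficient is deliberately twice the Taylor coefficient. Note that
\begin{equation}\label{der}
-\sigma\psi'(\sigma)=1+(4\sigma)^{-q},\qquad\sigma^2\psi''(\sigma)=1+(q+1)(4\sigma)^{-q}.
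\end{equation}

\begin{lemma}\label{error}
If $|\sigma-a|\le2\eta a$, then
\[
\psi_a(\sigma)-\psi(\sigma)\ge\frac13\Big(\frac\sigma a-1\Big)^2,\qquad
\frac12\le\frac{\psi_a'(\sigma)}{\psi'(\sigma)}\le2,\qquad
\frac78\le\frac{\psi''(\sigma)}{\psi''(a)}\le\frac87.
\]
\end{lemma}
\begin{proof}
For $0\le j\le q+2$ we have $(\sigma/a)^j\in[7/8,8/7]$. By \eqref{der}, both $\psi'(\sigma)/\psi'(a)$ and $\psi''(\sigma)/\psi''(a)$ lie in this interval. Taylor's theorem gives $\psi_a(\sigma)-\psi(\sigma)\ge\frac37\psi''(a)(\sigma-a)^2$, and $\psi''(a)\ge a^{-2}$. Finally, $|\psi_a'(\sigma)-\psi'(a)|\le4\eta(q+1)|\psi'(a)|\le|\psi'(a)|/4$.
\end{proof}

Let $J\subset\{1,\ldots,m\}$ be nonempty. Assign the weight $\omega_i=1/m+1/|J|$ to $i\in J$, the weight $\omega_i=1/m$ to the other $i\le m$, and $\omega_i=1$ to $i>m$. These weights sum to $4$. For a vector of anchors $a\in[1/8,\infty)^m$, define
\begin{equation}\label{F}
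F(\xi;a)=84\beta+\sum_{i\le m}\omega_i\psi_{a_i}(\sigma_i)+\sum_{i>m}\psi(\sigma_i),
\end{equation}
where $\beta$ and $\sigma_i$ are evaluated at $z(\xi)$. The algorithm uses only derivatives of $F$ in $\xi$, so it does not need $t^*$. The anchors follow the criterion
\begin{equation}\label{refresh}
\text{if }|\sigma_i-a_i|\ge\eta a_i,\text{ then \emph{refresh} the anchor by setting }a_i=\sigma_i.
\end{equation}
Call $(\xi,a)$ \emph{admissible} if $z(\xi)$ is strictly feasible, $|\sigma_i-a_i|\le2\eta a_i$ for all $i\le m$, and $F(\xi;a)\le85$. The pair $(0,\one)$ is admissible.

\begin{lemma}\label{adm}
At an admissible pair, $F\ge85-\Omega$ and $\sigma_i\ge1/8$ for all $i$. Moreover,
\begin{equation}\label{H}
\nabla^2F\preceq H:=10\,\Omega\Gamma L_0H_0+2\sum_{i\le m}\omega_i\psi''(a_i)\alpha_i\alpha_i^T,\qquad\tr H\le L-1.
\end{equation}
Each refresh preserves admissibility and lowers $F$ by at least $\eta^2/(3m)$.
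\end{lemma}
\begin{proof}
Let $V=\sum_i\omega_i(4\sigma_i)^{-q}$. Lemmas \ref{coord}(iii) and \ref{error} give
\[
85\ge F\ge84\beta-4\ln\big((1+\beta)\Lambda\big)+V/q\ge80\beta+V/q+85-\Omega.
\]
Thus $F\ge85-\Omega$, $1+\beta\le\Omega$ and $V\le q\Omega$. It follows that $(4\sigma_i)^{-q}\le mq\Omega\le2^q$, that is, $\sigma_i\ge1/8$. By \eqref{der}, $\sum_i\omega_i\psi''(\sigma_i)\le L_0$.

Fix $i>m$ and $h\in\R^d$. Write $X=(\nabla s_i(y)^Th/s_i(y))^2$, $Y=\|Q_ih\|^2/s_i(y)$ and $E=E_i(z,y)\le\Omega\Gamma$. Since $\nabla s_i(z)=\nabla s_i(y)-2Q_i^TQ_i(z-y)$, we have $(\nabla\sigma_i(z)^Th)^2\le2X+8EY$. Also $|\psi'(\sigma_i)|\le\sigma_i\psi''(\sigma_i)\le E\psi''(\sigma_i)$. The second derivative of $\psi(\sigma_i(z))$ along $h$ is therefore
\[
\psi''(\sigma_i)(\nabla\sigma_i(z)^Th)^2+2|\psi'(\sigma_i)|Y\le10\,\Omega\Gamma L_0(X+Y).
\]
This proves $\nabla^2F\preceq H$. Next, $\tr H\le60\,\Omega\Gamma L_0+\frac{32}7L_0\le L-1$. A refresh replaces $\psi_{a_i}(\sigma_i)$ by $\psi(\sigma_i)$, so the last claim follows from Lemma \ref{error} and $\omega_i\ge1/m$.
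\end{proof}

In particular, any method that stays admissible and never increases $F$ performs only $\tO(m)$ refreshes, however many steps it takes.

\subsection{Solving the barrier subproblem}
Besides $\xi$ and $a$, we keep two positive vectors $u,v\in\R^p$, both initially $\one$, and set
\[
W=\one^T(u+v),\qquad\hat v=2\Lambda v/W.
\]
The solver uses three kinds of steps.

\emph{Line search.} Put $e=\hat v-\xi$ and $\lambda=0$. While $\lambda<1$ and $\nabla F(\xi+\lambda e;a)^Te<-1$, make the following move. Increase $\lambda$ by $\min\{1-\lambda,\,1/(L\|e\|^2)\}$, stopping earlier as soon as some $|\sigma_i-a_i|$ reaches $\eta a_i$, and apply \eqref{refresh} to all indices that meet the criterion at $\xi+\lambda e$. When the loop ends, replace $\xi$ by $\xi+\lambda e$. The new point satisfies $\hat v-\xi=(1-\lambda)e$, and hence
\begin{equation}\label{ls}
\nabla F(\xi;a)^T(\hat v-\xi)\ge-1.
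\end{equation}

\emph{Coordinate step.} Let $g=\nabla F(\xi;a)$ and $\gamma=\eta/(8\Lambda L)$. Choose $j$ maximizing $g_j^2/(H_{jj}+1/\Lambda)$, subtract $\gamma/g_j$ from $\xi_j$, and apply \eqref{refresh} to all indices.

\emph{Weight step.} Given $g$, choose $j$ maximizing $(\sqrt{u_j}-\sqrt{v_j})^2$, and replace both $u_j$ and $v_j$ by $\sqrt{u_jv_j}$. Then replace $u_l$ by $(1-g_l)u_l$ for every $l$.

\begin{algorithm}[ht]\caption{Input: a frame at level $\Delta$ and a nonempty set $J$}\label{alg1}
\begin{algorithmic}[1]
\STATE Compute $U$, $H_0$ and all $\alpha_i$. Set $\xi=0$, $a=\one$, $u=v=\one$ and $N=\Lambda\lceil\log_2\Lambda\rceil$.
\REPEAT
\STATE Perform the line search, and compute $g=\nabla F(\xi;a)$.
\STATE If $\|g\|^2>1/\Lambda$, take a coordinate step. Otherwise record $z(\xi)$ and take a weight step.
\UNTIL{$N$ points have been recorded}
\STATE Return the mean $\bar z$ of the recorded points.
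\end{algorithmic}
\end{algorithm}

A weight step changes only one coordinate of $v$. It nevertheless satisfies a regret bound like that of multiplicative weights.

\begin{lemma}\label{regret}
Suppose that $N\ge\Lambda\ln p$ weight steps are taken with vectors $g^1,\ldots,g^N$, where $\|g^k\|^2\le1/\Lambda$. Let $\hat v^k$ be the value of $\hat v$ just before step $k$. Then every $\xi^\circ\ge0$ with $\one^T\xi^\circ=\Lambda$ satisfies
\[
\sum_{k=1}^N(g^k)^T(\hat v^k-\xi^\circ)\le4N.
\]
\end{lemma}
\begin{proof}
Consider one step, and let $u,v,W$ denote the values before it. Let $\mu=\max_l(\sqrt{u_l}-\sqrt{v_l})^2$, and let $u'$ be $u$ after the first replacement. The new total is $W^+=W-\mu-g^Tu'$. Since $|u_l'-v_l|\le|u_l-v_l|\le\sqrt\mu(\sqrt{u_l}+\sqrt{v_l})$, we have $\|u'-v\|^2\le2\mu W$. Hence
\[
\mu+g^Tu'\ge g^Tv+\mu-\|g\|\sqrt{2\mu W}\ge g^Tv-W\|g\|^2/2.
\]
So $\ln W$ increases by at most $-g^Tv/W+\|g\|^2/2$. For each $l$ we have $|g_l|\le1/2$, so $u_l$ stays positive and $\ln\sqrt{u_lv_l}$ increases by $\frac12\ln(1-g_l)\ge-(g_l+\|g\|^2)/2$.

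The ratio $W/(2\sqrt{u_lv_l})$ starts at $p$ and is always at least $1$. Summing over the steps gives
\[
\sum_k\big((g^k)^T\hat v^k/\Lambda-g_l^k\big)\le2\ln p+2\sum_k\|g^k\|^2\le4N/\Lambda.
\]
Multiply by $\xi_l^\circ$ and sum over $l$.
\end{proof}

\subsection{Compressing the constraints}
The next frame is assembled from a small number of rescaled constraints. They are chosen by the following deterministic procedure.

\begin{lemma}\label{compress}
There is an absolute constant $C$ with the following property. Given nonzero $\phi_1,\ldots,\phi_M\in\R^{d+1}$, with $M\le m$ and $d\ge2$, one can compute in $\tO((M+d^{\kappa+2})d^{1+\delta})$ operations numbers $w_i>0$ with $\sum_iw_i\le2(d+1)$, and vectors $\chi_1,\ldots,\chi_\tau$ with $\tau\le Cd\log_2d$, each a positive multiple of some $\phi_i$, such that
\begin{enumerate}
\item[(i)] $|\phi_i^Th|\le2w_i\big(\sum_k(\chi_k^Th)^2\big)^{1/2}$ for all $i$ and $h$;
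\item[(ii)] $\sum_k\chi_k^Th\le C\log_2d\cdot\sum_i\phi_i^Th$ whenever $\phi_i^Th\ge0$ for all $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
The claims concern the linear functionals $\phi_i$ and do not depend on coordinates. Using the Gram matrix $G_0=\sum_i\phi_i\phi_i^T$, we pass to their span and assume that it is $\R^r$, where $1\le r\le d+1$.

We first normalize the vectors. For $G\succ0$, let
\[
\mathcal L(G)=\sum_i\frac{\phi_i\phi_i^T}{(\phi_i^TG^{-1}\phi_i)^{1/2}}.
\]
This map preserves the order $\preceq$, and $\mathcal L(cG)=\sqrt c\,\mathcal L(G)$. Therefore, if $G\preceq\mathcal L(G)\preceq cG$, the same relation holds for $\mathcal L(G)$ with $\sqrt c$ in place of $c$. Since $\phi_i^TG_0^{-1}\phi_i\le1$, we have $\mathcal L(G_0)\succeq G_0$ and $\tr(G_0^{-1}\mathcal L(G_0))\le M$. So the relation holds for $G_0$ with $c=M$, and $O(\log\log4M)$ iterations give a matrix $G$ for which it holds with $c=2$. This costs $\tO(T(M))$.

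Change coordinates so that $G=I$, and put $w_i=\|\phi_i\|$, $S=\mathcal L(I)$ and $w=\sum_iw_i=\tr S$. Then $I\preceq S\preceq2I$ and $r\le w\le2r$. Let $X$ take the unit vector $\phi_i/w_i$ as its value with probability $w_i/w$. Then
\begin{equation}\label{mom}
\Ex X=\frac1w\sum_i\phi_i,\qquad\Ex XX^T=\frac Sw\succeq\frac I{2r}.
\end{equation}

Next we reduce the support of $X$ while preserving \eqref{mom}. There are $\nu=(r+1)(r+2)/2$ moments of order at most two. While more than $4\nu$ atoms remain, split them into $2\nu$ groups of nearly equal size, and compute the contribution of each group to these moments. By Carath\'eodory's theorem for cones, the total is a nonnegative combination of at most $\nu$ contributions. Such a combination is found in $O(\nu^3)$ operations by computing a null space basis and pivoting. Rescale the probabilities in these groups accordingly, and discard the other groups.

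Each round removes at least a quarter of the atoms. With one matrix product per group, it costs $\tO((M+d^{\kappa+2})d^{1+\delta}+d^6)$, and $d^6$ is absorbed because $\kappa\ge3$. We end with a set $\mathcal X$ of at most $4\nu$ atoms.

Now we select $\tau=2r\lceil\log_28r\rceil$ atoms, allowing repetition. For $\zeta,\chi\in\mathcal X$, let
\[
Y_\zeta(\chi)=\tfrac12\zeta^TS^{-1}(\chi-\Ex X).
\]
Then $|Y_\zeta|\le1$, $\Ex Y_\zeta(X)=0$ and $\Ex Y_\zeta(X)^2\le\zeta^TS^{-1}\zeta/(4w)\le1/(4r)$. Given $\chi_1,\ldots,\chi_k$, put
\[
P_k=(I-\chi_k\chi_k^T)\cdots(I-\chi_1\chi_1^T),\qquad
Z_k=\frac1{|\mathcal X|}\sum_{\zeta\in\mathcal X}\prod_{l\le k}\big(1+Y_\zeta(\chi_l)+Y_\zeta(\chi_l)^2\big).
\]
If $\chi_{k+1}$ were distributed as $X$, then $\Ex Z_{k+1}\le(1+\frac1{4r})Z_k$ and
\[
\Ex\|P_{k+1}\|_F^2=\|P_k\|_F^2-\Ex\|X^TP_k\|^2\le\Big(1-\frac1{2r}\Big)\|P_k\|_F^2.
\]
Hence, by trying all atoms at each step, we can keep
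\[
\frac{\|P_k\|_F^2}{r(1-\frac1{2r})^k}+\frac{Z_k}{(1+\frac1{4r})^k}\le2.
\]
After tabulating the values $Y_\zeta(\chi)$, each trial costs $O(r^2)$, so the selection costs $\tO(r^5)$. At the end, $\|P_\tau\|_F^2\le2r\exp(-\tau/(2r))\le1/4$. Since $\exp(Y)\le1+Y+Y^2$ for $|Y|\le1$, we also have
\begin{equation}\label{disc}
\sum_kY_\zeta(\chi_k)\le\ln(2|\mathcal X|)+\frac\tau{4r}=O(\log d)\qquad\text{for all }\zeta\in\mathcal X.
\end{equation}

To prove (i), let $h_k=P_kh$ and $h_0=h$. Then $h-h_\tau=\sum_k(\chi_k^Th_{k-1})\chi_k$ and $\sum_k(\chi_k^Th_{k-1})^2=\|h\|^2-\|h_\tau\|^2$. By the Cauchy--Schwarz inequality,
\[
\tfrac12\|h\|^2\le h^T(h-h_\tau)\le\|h\|\Big(\sum_k(\chi_k^Th)^2\Big)^{1/2}.
\]
Together with $|\phi_i^Th|\le w_i\|h\|$, this gives (i).

For (ii), the identity $w\,\Ex XX^T=S$ yields
\[
\sum_k\chi_k^Th=\tau\,\Ex[X^Th]+2w\,\Ex\Big[(X^Th)\sum_kY_X(\chi_k)\Big].
\]
Here $X^Th\ge0$, so \eqref{mom}, \eqref{disc} and $\tau/w=O(\log d)$ complete the proof.
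\end{proof}

\subsection{Inexact barrier algorithm}
We identify an affine function on $\R^d$ with its coefficient vector in $\R^{d+1}$. Pairing this vector with $(z,1)$ gives the value at $z$, and pairing it with $(h,0)$ gives the derivative along $h$. The complete method is Algorithm \ref{alg2}.

\begin{algorithm}[ht]\caption{}\label{alg2}
\begin{algorithmic}[1]
\STATE Start from the frame \eqref{init}, and set $x_0=0$.
\FOR{$k=1,2,\ldots$}
\STATE Set $J=\{1,\ldots,m\}$ and $R=0$.
\REPEAT
\STATE Set $R=R+1$. Let $\bar z_R$ be the output of Algorithm \ref{alg1} for $(y,b)$, $\Delta$ and $J$.
\STATE Apply Lemma \ref{compress} to the affine functions $\phi_i=s_i/s_i(\bar z_R)$, $i\in J$.
\STATE Set $b^R=\frac{8(d+1)}{|J|}(\chi_1,\ldots,\chi_\tau)$, and replace $J$ by $\{i\in J\mid w_i>4(d+1)/|J|\}$.
\UNTIL{$J=\emptyset$}
\STATE Set $y=\frac1R\sum_{j\le R}\bar z_j$, $b=R\cdot(b^1,\ldots,b^R)$ and $\Delta=3\Delta/4$. Let $x_k$ be the $x$-part of $y$.
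\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{conv}
We begin by showing that Algorithm \ref{alg1} is well defined and by bounding its cost. We then analyze its output and deduce that Algorithm \ref{alg2} maintains a frame.

\begin{lemma}\label{cost}
All pairs $(\xi,a)$ visited by Algorithm \ref{alg1} are admissible. The algorithm stops after $\tO(d)$ iterations and $\tO(m)$ refreshes, and it can be implemented in $\tO((m+d^{\kappa+1})d^{1+\delta})$ operations.
\end{lemma}
\begin{proof}
Each line search move and each coordinate step traverses a segment with $a$ fixed. Inductively, it starts at an admissible pair with $|\sigma_i-a_i|<\eta a_i$ for all $i\le m$.

During a line search move, $|\sigma_i-a_i|\le\eta a_i$ by construction. The slope of $F$ in $\lambda$ starts below $-1$. As long as the pair is admissible, the second derivative is at most $L\|e\|^2$, so the slope stays negative.

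In a coordinate step we have $\|g\|^2>1/\Lambda$ and $\sum_l(H_{ll}+1/\Lambda)\le L$. The chosen index therefore satisfies
\[
g_j^2\ge\frac{H_{jj}+1/\Lambda}{\Lambda L}.
\]
In particular $|g_j|\ge1/(\Lambda L)$, and the step has length at most $\eta/8$. Since $\|\alpha_i\|_\infty\le1$ and $a_i\ge1/8$, we retain $|\sigma_i-a_i|\le2\eta a_i$. Parametrize the step by $[0,1]$. As long as the pair is admissible, the slope of $F$ is at most
\[
-\gamma+H_{jj}\gamma^2/g_j^2\le-\gamma+\gamma^2\Lambda L\le-\gamma/2.
\]

In either case, consider the maximal initial part of the segment that is admissible. It is closed, because all $\sigma_i\ge1/8$ on it. At its endpoint the constraints are strict and the slope is negative, so it is the whole segment. Thus admissibility persists and $F$ never increases. By Lemma \ref{adm}, there are at most $2\Omega/\gamma=\tO(d)$ coordinate steps and at most $3m\Omega/\eta^2=\tO(m)$ refreshes. There are $N=\tO(d)$ weight steps.

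A line search replaces $\xi$ by a convex combination of $\xi$ and $\hat v$, and $\|\hat v\|_1\le2\Lambda$. A coordinate step adds at most $1$ to $\|\xi\|_1$. So $\|e\|=\tO(d)$ throughout. Apart from moves that end in a refresh, a line search therefore makes at most $1+L\|e\|^2=\tO(d^2)$ moves.

It remains to describe the implementation. Computing $U$, $H_0$ and all $\alpha_i$ costs $\tO(T(m))$. We store the numbers $\alpha_i^T\xi$ and $\alpha_i^Tv$ for $i\le m$. They can be updated in $O(m)$ operations after a line search, and after a change in one coordinate of $\xi$ or $v$.

At the start of a line search, these numbers give all $\alpha_i^Te$. We keep in a heap the next value of $\lambda$ at which each index meets \eqref{refresh}. The contribution of the first $m$ constraints to the slope is affine in $\lambda$, and a refresh updates its two coefficients and the heap in $\tO(1)$ operations. The functions $\sigma_{m+1}$ and $\sigma_{m+2}$ are quadratics in $\lambda$, whose coefficients cost $\tO(d^2)$. Hence a line search costs $\tO(m+d^2)$, plus $\tO(1)$ per refresh.

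The contribution of the first $m$ constraints to $\nabla F$ is
\[
\sum_{i\le m}\omega_i\big(\psi'(a_i)+2\psi''(a_i)(1-a_i)\big)\alpha_i+\Big(2\sum_{i\le m}\omega_i\psi''(a_i)\alpha_i\alpha_i^T\Big)\xi.
\]
We store the vector and the matrix in this expression, and update them only when $g$ is needed. If $M$ anchors have changed since the last update, this takes one rectangular product and costs $\tO(T(M))$. Then $g$ and $H$ are available in $\tO(d^2)$ operations. There are $\tO(d)$ updates, and their values of $M$ sum to $\tO(m)$. Adding the costs proves the lemma.
\end{proof}

\begin{lemma}\label{inner}
The output $\bar z$ of Algorithm \ref{alg1} is strictly feasible and lies in $K(3\Delta/4)$. For every $z\in K(\Delta)$, the midpoint $z^\circ=(z+y)/2$ satisfies
\begin{equation}\label{cert}
\sum_{i=1}^{m+2}\omega_iE_i(z^\circ,\bar z)\le420.
\end{equation}
\end{lemma}
\begin{proof}
The point $\bar z$ is a mean of strictly feasible points. Write $z^\circ=z(\xi^\circ)$ as in Lemma \ref{coord}(i). Consider a recorded point $z'=z(\xi)$ with gradient $g$, and let $\sigma_i=\sigma_i(z')$. By \eqref{E} and \eqref{F},
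\[
g^T(\xi-\xi^\circ)=84\big(\beta(z')-\beta(z^\circ)\big)+\sum_i\omega_i\pi_i\big(E_i(z^\circ,z')-1\big),
\]
where $\pi_i=-\sigma_i\psi_{a_i}'(\sigma_i)$ for $i\le m$ and $\pi_i=-\sigma_i\psi'(\sigma_i)$ for $i>m$. By Lemma \ref{error} and \eqref{der}, $\pi_i$ is within a factor $2$ of $1+(4\sigma_i)^{-q}$.

Write $E=E_i(z^\circ,z')$. We claim that $\pi_i(E-1)\ge E/4-4$. If $\sigma_i>1/4$, this follows from $1/2\le\pi_i\le4$ and $E\ge0$. If $\sigma_i\le1/4$, then $E\ge\sigma_i(z^\circ)/\sigma_i\ge2$, because $\sigma_i(z^\circ)\ge1/2$ by concavity. In that case $\pi_i(E-1)\ge E/4$.

By \eqref{ls} and Lemma \ref{regret}, the mean of $g^T(\xi-\xi^\circ)$ over the recorded points is at most $5$. Using $\sum_i\omega_i=4$ and the convexity of $E_i(z^\circ,\cdot)$, we get
\[
84\big(\beta(\bar z)-\beta(z^\circ)\big)+\frac14\sum_i\omega_iE_i(z^\circ,\bar z)\le21.
\]
For $z=z^*$ we have $\beta(z^\circ)\le1/2$, so $\beta(\bar z)\le3/4$. For general $z$ we have $\beta(z^\circ)\le1$ and $\beta(\bar z)\ge0$, which gives \eqref{cert}.
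\end{proof}

\begin{lemma}\label{outer}
If $C_0$ is a sufficiently large absolute constant, then each outer iteration of Algorithm \ref{alg2} ends with $R\le\lceil\log_22m\rceil$ and turns a frame at level $\Delta$ into a frame at level $3\Delta/4$.
\end{lemma}
\begin{proof}
Since $\sum_{i\in J}w_i\le2(d+1)$, fewer than half of the indices in $J$ survive each round. This bounds $R$. Let $(y,b)$ be the old frame and $(y^+,b^+)$ the new pair. By Lemma \ref{inner}, $y^+$ is strictly feasible and lies in $K(3\Delta/4)$. We check the remaining conditions for all $z$ in the larger set $K(\Delta)$, and write $z^\circ=(z+y)/2$.

We first prove (F1). Consider round $j$ and its set $J$. Since $s_i(z)\le2s_i(z^\circ)$ and $\omega_i\ge1/|J|$ on $J$, inequality \eqref{cert} gives $\sum_{i\in J}\phi_i(z)\le840|J|$. By Lemma \ref{compress},
\[
b^j(z)\ge0,\qquad\one^Tb^j(z)\le6720\,C(d+1)\log_2d.
\]
So $b^+(z)\ge0$ and $\one^Tb^+(z)\le6720\,CR^2(d+1)\log_2d$, and $b^+$ has at most $RCd\log_2d$ components. Both bounds are at most $D$ if $C_0\ge13440\,C$.

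Next we prove (F2). Let index $i$ be removed in round $j$, and let $B^j$ and $B^+$ be the linear parts of $b^j$ and $b^+$. Lemma \ref{compress}(i) and $s_i(\bar z_j)\le Rs_i(y^+)$ give
\[
|\nabla s_i^Th|\le s_i(\bar z_j)\|B^jh\|\le s_i(y^+)\|B^+h\|.
\]

Finally, let $i>m$. By \eqref{cert} and convexity, $E_i(z^\circ,y^+)\le420$. The choice $z=y$ gives $E_i(y,y^+)\le420$ as well. Since $z-y^+=2(z^\circ-y^+)-(y-y^+)$, we obtain
\[
\|Q_i(z-y^+)\|^2\le9\cdot420\,s_i(y^+),\qquad s_i(z)\le2s_i(z^\circ)\le2\cdot420\,s_i(y^+).
\]
Hence $E_i(z,y^+)\le11\cdot420=\Gamma$, which is (F3).
\end{proof}

The main result now follows.

\begin{theorem}\label{main}
Let $\delta>0$, and let $\kappa$ be as in Lemma \ref{mm}. For every instance of \eqref{seb}, the deterministic Algorithm \ref{alg2} generates points $x_k$ with
\[
f(x_k)-f^*\le4(3/4)^{k/2}f^*,\qquad\|x_k-x^*\|\le5(3/4)^{k/4}f^*.
\]
For $0<\epsilon\le1/2$, it finds a point $x$ with $f(x)\le(1+\epsilon)f^*$ and $\|x-x^*\|\le\epsilon f^*$ in
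\[
\tO\big((m+n^{\kappa+2})\,n^{1+\delta}\log(1/\epsilon)\big)
\]
operations. In particular, $\tO\big((m+n^5)n^{1.2}\log(1/\epsilon)\big)$ operations suffice.
\end{theorem}
\begin{proof}
The claims are invariant under the normalization of Section \ref{review}. By Lemma \ref{outer}, after $k$ outer iterations we have $y\in K(3(3/4)^k)$. Lemma \ref{reform}(i) and $f^*\ge1/2$ give
\[
f(x_k)-f^*\le\sqrt3\,(3/4)^{k/2}\le4(3/4)^{k/2}f^*.
\]
Thus $f(x_k)+f^*\le6f^*$, and Lemma \ref{reform}(ii) yields $\|x_k-x^*\|^2\le24(3/4)^{k/2}(f^*)^2$. So $O(\log(1/\epsilon))$ outer iterations suffice. Each makes $O(\log2m)$ calls to Algorithm \ref{alg1} and to the procedure of Lemma \ref{compress}. Their costs are given by Lemmas \ref{cost} and \ref{compress}, with $d=n+3$.
\end{proof}

Apart from the initial frame, the analysis of \eqref{prog} used only that it has a linear objective, bounded level sets, $m$ affine constraints and two concave quadratic constraints. It therefore also covers linear programs in the following form, which includes the hard-margin support vector machine.

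\begin{corollary}\label{lp}
Let $\ell_1,\ldots,\ell_m$ be affine functions on $\R^n$ with $|\ell_i(0)|\le1$ and $\|\nabla\ell_i\|\le1$. Then $\min_{\|x\|\le1}\max_i\ell_i(x)$ can be solved deterministically to additive error $\epsilon$ within the operation bounds of Theorem \ref{main}.
\end{corollary}
\begin{proof}
Take $d=n+1$, $z=(x,t)$, $s_i=t-\ell_i(x)$ for $i\le m$, and $s_{m+1}=s_{m+2}=1-\|x\|^2$. Then $-2\le t^*\le1$ and $K(4)\subset[-5,5]^d$. At $y=(0,2)$ we have $s_i(y)\ge1$ for all $i$, and $E_i(z,y)=1$ for $i>m$. So $y$ and $b(z)=3(z+5\cdot\one)$ form a frame at level $4$. Apply Lemma \ref{outer} until $\Delta\le\epsilon$.
\end{proof}

\section{Conclusions}\label{concl}
We have strengthened the convergence guarantee of \cite{LDYL} for the SEB problem to a uniform linear rate, attained by a deterministic algorithm whose cost per digit is almost linear in the input size when $m$ is a sufficiently large power of $n$. The inexact model makes every refresh pay for itself by a decrease in value, and the frame makes it cheap to see which refreshes are due.

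The result is a complexity bound, and we report no experiments. It relies on fast rectangular matrix multiplication and on exact arithmetic, and we have not analyzed bit complexity. It gives no improvement when $m$ and $n$ are comparable, and for linear programs the randomized methods remain faster by the factor $n^\delta$ and in the additive term. Removing that factor and reducing the additive term are left open.

\end{document}
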